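# A Short Proof of the Regret Bound for Dynamically-Ordered Channel Sensing and Accessing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Li et al. bounded the regret of the sequencing confidence bound (SCB) policy, which senses channels in decreasing order of their upper confidence bounds, by an explicit function of order $NK\log L$. We give a short, self-contained proof. Each sensed channel is compared with the best channel not yet sensed in the same slot. Two monotonicity comparisons then reduce the problem to the classical UCB1 count for two arms. The resulting bound implies the original one with its exact constants and also allows equal idle probabilities. Li et al. describe SCB a second time, as the maximizer of an untruncated score. We show that this rule is not equivalent to sorting and does not satisfy the bound.

**Index Terms**—cognitive radio, sequential sensing and accessing, cascading bandits, regret analysis.

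## 1 Introduction

A cognitive radio may transmit only over a channel that it has found idle. It can sense several channels in one time slot, but each sensing shortens the time left for transmission. The order of sensing therefore matters, and it must be learned when the channel statistics are unknown. Li et al. [1] proposed the SCB policy for this task. Their main result [1, Theorem 2] is an explicit $O(NK\log L)$ regret bound for $N$ channels, $K$ sensing steps per slot and $L$ slots.

The analysis faces two difficulties. The reward of an order is nonlinear in the idle probabilities, and a mistake at one step changes both the chance of reaching later steps and the channels left for them. Earlier proofs for this and related models use a recursion over steps [1], a matching of chosen items to optimal items with an expansion of a difference of products [3], or separate treatments of wrong selections and wrong orderings [5].

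This paper makes two contributions.

Firstly, we prove the bound without any of these devices. We compare the user with an imaginary one who senses, at each step, an independent copy of the best channel that the real user has not yet tried. The imaginary user does at least as well as the optimal order, yet reaches each step no more often than the real user. So the regret can be charged to sensings that actually take place. The only result imported into the proof is Hoeffding's inequality.

Secondly, we settle which policy the theorem concerns. In [1], SCB is introduced as the maximizer of a score, and is then implemented and analyzed as a sorting rule. The two rules can differ when a confidence bound exceeds 1. We prove the theorem for the sorting rule and show that it is false for the literal maximizer.

Section 2 fixes the model, and Section 3 contains the whole proof. Section 4 gives the counterexample, which the proof does not use. Section 5 discusses earlier work, and Section 6 concludes.

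## 2 System Model and Problem Formulation

We use the model of [1]. The channel set is $S=\{1,\dots,N\}$ with $N\ge2$. In each slot, channel $i$ is idle with probability $\theta_i\in[0,1]$, independently across channels and slots. For the analysis only, we label the channels so that $\theta_1\ge\dots\ge\theta_N$, and write $\Delta_{b,i}=\theta_b-\theta_i$.

One sensing takes a fraction $\alpha\in(0,1]$ of a slot, so at most $K=\min(N,\lfloor1/\alpha\rfloor)$ steps are possible. In each slot the user picks an *order* $\Phi=(\phi_1,\dots,\phi_K)$ of distinct channels and senses them in turn until one is idle. Success at step $k$ earns $w_k=1-k\alpha$, and failure at every step earns nothing. We set $w_{K+1}=0$, so that $w_1\ge\dots\ge w_{K+1}=0$.

Define

$$f(x_1,\dots,x_K)=\sum_{k=1}^K w_kx_k\prod_{l<k}(1-x_l).\tag{1}$$

Writing $x_k=1-(1-x_k)$ and collecting terms gives

$$f(x_1,\dots,x_K)=w_1-\sum_{k=1}^K(w_k-w_{k+1})\prod_{l\le k}(1-x_l).\tag{2}$$

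Under $\Phi$, step $k$ is carried out with probability $p_k=\prod_{l<k}(1-\theta_{\phi_l})$. The expected reward is

$$\mu(\Phi)=f(\theta_{\phi_1},\dots,\theta_{\phi_K})=\sum_{k=1}^K p_kw_k\theta_{\phi_k}.\tag{3}$$

Let $\mu^*=\max_\Phi\mu(\Phi)$. A policy that uses $\Phi(j)$ in slot $j$ has regret

$$\rho(L)=\sum_{j=1}^L\big(\mu^*-\mu(\Phi(j))\big).$$

## 3 Almost Optimal Sensing by Sorted Confidence Bounds

### 3.1 Algorithm Description

At the start of slot $j$, let $n_i$ be the number of past sensings of channel $i$, and let $\hat\theta_i$ be the fraction of them that found it idle. The *index* of the channel is

$$u_i=\hat\theta_i+c_i,\qquad c_i=\sqrt{\frac{2\log j}{n_i}},$$

with $u_i=+\infty$ if $n_i=0$. The dependence on $j$ is left implicit.

**SCB policy.** In each slot, take the $K$ channels of largest index, in decreasing order of index. Ties may be broken by any rule based on the past and on independent randomness.

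This is the rule stated in the remark after [1, Lemma 1] and used in the proof of [1, Theorem 2]. The infinite indices, with random tie-breaking, reproduce the initialization of [1], which senses new channels in random order.

### 3.2 Analysis of Regret

*Theorem 1:* For every $L\ge1$, the SCB policy satisfies

$$E[\rho(L)]\le\sum_{b=1}^K w_b\sum_{i:\,\theta_i<\theta_b}\left(\frac{8\log L}{\Delta_{b,i}}+2\Delta_{b,i}\right).\tag{4}$$

In particular, let $\Delta_{min}$ and $\Delta_{max}$ be the least and greatest values of $|\theta_b-\theta_i|$ over $b\ne i$. If $\Delta_{min}>0$, then

$$E[\rho(L)]\le\Pi(L)\,K\left[N-\frac{K+1}{2}-\frac{\alpha(K+1)(3N-2K-1)}{6}\right],\tag{5}$$

where $\Pi(L)=\frac{8\log L}{\Delta_{min}}+\left(1+\frac{\pi^2}{3}\right)\Delta_{max}$.

Inequality (5) is [1, Theorem 2]. We first recall the concentration bound.

*Lemma 1 (Hoeffding [6]):* Let $\bar X$ be the average of $n$ independent Bernoulli variables of mean $\theta$, and let $c\ge0$. Each of the events $\bar X\ge\theta+c$ and $\bar X\le\theta-c$ has probability at most $e^{-2nc^2}$.

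Whether a channel is sensed does not depend on its current state. Its successive observations may therefore be regarded as the initial terms of an i.i.d. sequence. Lemma 1 and a union bound over the fewer than $j$ possible positive values of $n_i$ give, in slot $j$,

$$\Pr[n_i\ge1,\ \hat\theta_i\ge\theta_i+c_i]\le j^{-3},\qquad \Pr[n_i\ge1,\ \hat\theta_i\le\theta_i-c_i]\le j^{-3}.\tag{6}$$

The next lemma deals with the sequential structure.

*Lemma 2:* For an order $\Phi$, let $b_k=\min\big(S\setminus\{\phi_1,\dots,\phi_{k-1}\}\big)$ be the best channel not tried before step $k$. Then

$$\mu^*-\mu(\Phi)\le\sum_{k=1}^K p_k\,w_{b_k}\,\Delta_{b_k,\phi_k}.$$

*Proof:* By definition, $b_k\le k$ and $b_k\le\phi_k$. The first inequality shows that, for every order $\Phi'$ and every $k$,

$$\prod_{l\le k}(1-\theta_{b_l})\le\prod_{l\le k}(1-\theta_l)\le\prod_{l\le k}(1-\theta_{\phi'_l}).$$

The second shows that $\prod_{l<k}(1-\theta_{b_l})\le p_k$. Inserting these two facts into (2) and (1), respectively, gives

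$$\mu^*\le f(\theta_{b_1},\dots,\theta_{b_K})\le\sum_{k=1}^Kp_kw_k\theta_{b_k}.$$

Subtract (3), and use $w_k\le w_{b_k}$ and $\Delta_{b_k,\phi_k}\ge0$. □

*Proof of Theorem 1:* Let $T_{b,i}$ count the slots $j\le L$ in which the user carries out a step $k$ with $(b_k,\phi_k)=(b,i)$. A slot contains at most one such step. Given the past and the chosen order, step $k$ is carried out with probability $p_k$. Summing Lemma 2 over the slots therefore yields

$$E[\rho(L)]\le\sum_{b=1}^Kw_b\sum_{i:\,\theta_i<\theta_b}\Delta_{b,i}\,E[T_{b,i}].\tag{7}$$

We bound $T_{b,i}$ by the UCB1 argument of Auer et al. [2]. Put $\ell=8\log L/\Delta_{b,i}^2$. Every counted slot increases $n_i$, so at most $\ell+1$ counted slots begin with $n_i\le\ell$.

In any other counted slot $j$, we have $j\ge2$ and $2c_i<\Delta_{b,i}$. Since $i$ was chosen while $b$ was available, $u_b\le u_i<\infty$, and in particular $n_b\ge1$. Then $\hat\theta_i\ge\theta_i+c_i$ or $\hat\theta_b\le\theta_b-c_b$, because otherwise

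$$u_i<\theta_i+2c_i<\theta_b<u_b.$$

By (6),

$$E[T_{b,i}]\le\ell+1+2\sum_{j\ge2}j^{-3}\le\ell+2.$$

Substituting into (7) proves (4).

If $\Delta_{min}>0$, the inner sum in (4) has $N-b$ terms, each at most $\Pi(L)$. Hence $E[\rho(L)]\le\Pi(L)\sum_{b=1}^K(1-b\alpha)(N-b)$. Evaluating the sum with $\sum b=K(K+1)/2$ and $\sum b^2=K(K+1)(2K+1)/6$ gives (5). □

**Remark:** The proof of (4) works for any nonincreasing, nonnegative rewards $w_k$. It also does not matter which order completes the slot in which initialization ends. Lemma 2 holds for every order, and one exceptional slot adds at most 1 to the bound on each $T_{b,i}$. The constant 2 in (4) then becomes $3<1+\pi^2/3$, so (5) still holds.

## 4 Performance Analysis of the Untruncated Score

After initialization, the pseudocode in [1, Fig. 4] picks an order maximizing $f(u_{\phi_1},\dots,u_{\phi_K})$, and [1, Lemma 1] identifies this with sorting. By (2), the sorted order does maximize the score once each $u_i$ is replaced by $\min(u_i,1)$. Without truncation, a factor $1-u_i$ can be negative, and both the identification and the regret bound fail.

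*Proposition 1:* Let $N=K=3$, $\alpha=1/4$ and $(\theta_1,\theta_2,\theta_3)=(1-\varepsilon,\frac12,0)$, where $\varepsilon=L^{-1/2}$. The rule that maximizes the untruncated score has $E[\rho(L)]\ge(1-o(1))\sqrt L/16$ as $L\to\infty$. It therefore violates (5) for large $L$.

*Proof:* Let $L$ be large. Uniformly over slots $L/2<j\le L$, each of the following events has probability $1-o(1)$.

- $u_1>1$. Since $n_1\le L$, we have $c_1\ge4\varepsilon$. So $u_1\le1$ forces $\hat\theta_1\le\theta_1-\frac34c_1$. By the union bound used for (6), this has probability at most $j\cdot j^{-9/4}$.
- $u_2>\frac12$. This follows from (6).
- $u_3<\frac12$. Initialization ends within three slots. After that, channel 3 is sensed whenever channels 1 and 2 are both busy. Thus $n_3$ is at least a binomial variable with parameters $j-4$ and $\varepsilon/2$. By Chebyshev's inequality, $n_3\ge\sqrt L/8$ with probability $1-o(1)$, and then $u_3=c_3=o(1)$.

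On these events, (2) gives

$$f(u_1,u_3,u_2)-f(u_1,u_2,u_3)=\tfrac14(u_1-1)(u_2-u_3)>0,$$

so the order $(1,2,3)$ is not chosen.

Now evaluate (2) at the true probabilities. All three coefficients equal $\frac14$, and the third product is the same for every order. The first two products sum to $3\varepsilon/2$ for $(1,2,3)$, to $2\varepsilon$ for $(1,3,2)$, and to at least $\frac12$ otherwise. Every order other than $(1,2,3)$ thus loses at least $\varepsilon/8$. Summing over $L/2<j\le L$ proves the lower bound.

Finally, $\Delta_{min}=\frac12-\varepsilon$, so the right side of (5) is $O(\log L)$. □

## 5 Related Work

The index, and the count that follows (7), are due to Auer et al. [2]. For $K=1$, SCB is their UCB1 policy. Jiang et al. [7] showed that the decreasing order of idle probabilities is optimal when the statistics are known. The policy and the bound (5) are due to Li et al. [1]. Their proof tracks recursively how often each step is reached, and passes through a sum over pairs of channels similar to (4).

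The closest technique comes from cascading bandits, introduced by Kveton et al. [3] and Combes et al. [8]. For equal rewards $w_k$, Kveton et al. [3, Theorem 1] bound the regret by counts indexed by an observed item and an optimal item. The idea of such a pairwise decomposition is theirs. They obtain it by building, in each round, a bijection between the chosen and optimal lists and expanding a difference of products. Katariya et al. [4] handle position-dependent weights in a related click model by summation by parts, the idea behind (2), and then apply the cascade analysis to every prefix of the list.

Lemma 2 replaces the bijection, the product expansion and the prefix-by-prefix regret analysis. The saving comes from allowing the comparison sequence $b_1,\dots,b_K$ to repeat channels, so that it need not be a feasible order. Comparing each position with the best choice given the earlier ones is familiar from online greedy algorithms [9], [10], where it leads to $(1-1/e)$-approximation guarantees. We are not aware of an earlier use of it in the form of Lemma 2.

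Kaluguri and Karamchandani [5] recently studied a noisy cascade model that contains the present one. For sorting by truncated indices, their result reads, in our notation,

$$E[\rho(L)]\le(1-\alpha)\sum_{i>K}\frac{16\log L}{\Delta_{K,i}}+O(1).$$

Its logarithmic term has a better dependence on $K$ than (4), and we claim no improvement on that rate. Their proof splits the regret into three parts and needs an additional argument that the best $K$ items are observed linearly often. The cost of misordering those items is absorbed in the instance-dependent $O(1)$ term, so the statement does not give the explicit bound (5).

## 6 Conclusion

The regret bound for SCB follows from one comparison within a slot and the two-arm UCB1 count. The argument recovers the constants of [1], includes the initialization, and extends to equal idle probabilities and general nonincreasing rewards. The policy must be read as sorting by index, since maximizing the untruncated score can violate the bound.
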